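\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{asm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\vc}{\bm}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\rme}{{\rm e}}
\newcommand{\rmd}{{\rm d}}

\begin{document}

\begin{center}
{\Large\bf Stability conditions for batch-arrival infinite-server queues\\
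with random server search}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study an infinite-server queue with multiclass batch Markovian arrivals in
which the servers sit at the vertices of an infinite connected graph of
bounded degree. Each customer has to find an idle server by a random walk from
a common entrance. Let $h(t)$ be the largest point probability of the walk at
time $t$, and let $\tau(k)$ solve $kh(t)=t$. For every such graph and all
light-tailed service times, we prove that the queue is stable if and only if
$\tau$ of the batch size has a finite mean. On $\bbZ^d$, this is the moment of
order $2/(d+2)$. It is the logarithmic moment condition of the ordinary
BMAP/M/$\infty$ queue exactly when the graph is nonamenable. For heavy-tailed
service times, we show that the only further requirement is a finite mean of
the longest service time in a batch, provided that either the graph is
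nonamenable, or it has polynomial growth and the service times have a finite
moment of some order greater than one.
\end{abstract}

\section{Introduction}

Infinite-server queues are the usual models of systems with ample capacity,
such as large server farms. When customers come in batches, even these queues
can be unstable. Cong~\cite{Cong94} showed that a multiclass M$^X$/M/$\infty$
queue is stable if and only if the logarithm of the batch size has a finite
mean. Yajima, Phung-Duc and Masuyama~\cite{YPM16} established this {\it
logarithmic moment condition} for a multiclass batch Markovian arrival process
(MBMAP), and conjectured that it carries over to light-tailed service times.

For general service times, the stability condition is found by regarding a
batch as one customer: the longest service time in a batch must have a finite
mean. We claim no novelty for this fact. It shows that the logarithmic moment
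condition is sufficient for light-tailed service times, though not necessary
for bounded ones. See Yajima~\cite{Yaji20} for more on batch arrivals, and
Popov~\cite{Popo24} for the unstable M/G/$\infty$ queue.

These conditions allow an infinite mean batch size, so that the queue can be
stable under infinite load. Two idealizations lie behind this conclusion. There
are infinitely many servers, and a batch of any size reaches idle servers in no
time. We ask what remains of the conclusion when the second idealization is
removed.

Searching and moving customers have been studied in other settings. Eschenfeldt
{\it et al.}~\cite{Esch11} counted the servers inspected by an arrival in the
M/M/$\infty$ queue, where the inspection takes no time. Dowling {\it et
al.}~\cite{Dowl17} modeled the search for parking by a network of
finite-capacity queues. Simatos and Tibi~\cite{Sima10} considered a finite
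Markovian network whose customers move independently, and proved stability when
the total arrival rate is below the total capacity; see also Ganesh {\it et
al.}~\cite{Gane12}. Thus the shape of such a finite network does not enter
their condition. If services never end, our model becomes a version of internal
diffusion limited aggregation \cite{Lawl92}, whose settling time on finite
graphs was studied by Rivera {\it et al.}~\cite{Rive18}. To our knowledge, no
stability condition has been given for an infinite network with searching
customers under infinite load.

In this paper we find such a condition, and it does depend on the shape of the
network. Let $h(t)$ be the largest point probability of the search walk at time
$t$, and let $\tau(k)$ solve $kh(t)=t$. Write $B$ for the batch size and $M$
for the longest service time in a batch. On an infinite connected graph of
bounded degree, we prove that
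\[
\mbox{the queue is stable}\quad\Longleftrightarrow\quad
\EE[\tau(B)]+\EE[M]<\infty
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] the graph is arbitrary and the service times are light-tailed, in
which case $\EE[M]$ can be omitted;
\item[(ii)] the graph has polynomial growth and the service times have a finite
moment of some order greater than one;
\item[(iii)] $\tau(k^2)=O(\tau(k))$, as on every nonamenable graph, and the
service times are arbitrary.
\end{enumerate}
Necessity holds without these restrictions. It follows that, for light-tailed
service times, the logarithmic moment condition is the stability condition
exactly on nonamenable graphs.

The function $\tau$ is suggested by diffusion with constant absorption
\cite{Cran72}. Without service, a batch of size $k$ has peak height $kh(t)$ at
time $t$, and the servers can lower this peak by an amount of order $t$. The
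difficulty lies in sufficiency. The {\it last} of the $k$ customers must find a
server in time of order $\tau(k)$, although $k$ may be exponential in
$\tau(k)$, other batches keep arriving, and nothing is assumed about the local
geometry. We handle this by bounding the correlation functions of all orders by
those of a mixed Poisson field, whose intensity contains a spatially constant,
exponentially distributed term. Factorial bounds on correlation functions are
familiar for spatial birth-and-death processes \cite{Fink09}. Starting the
system in the remote past is the idea of Loynes~\cite{Loyn62}.

Section~\ref{sec-model} defines the queue. Section~\ref{sec-main} treats cases
(i) and (ii), and Section~\ref{sec-ext} treats case (iii).
Section~\ref{sec-concl} lists what remains open.

\section{Model Description}\label{sec-model}

Customers arrive according to MBMAP
$\{\vc{D}(0),\vc{D}_\nu(k);\nu\in\bbK,k\in\bbN\}$, as in \cite{YPM16}. Here
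$\bbK$ is a finite set of classes and $\bbN=\{1,2,\dots\}$. The background
chain has a finite state space $\bbD$ and the irreducible generator
$\vc{D}(0)+\sum_{\nu,k}\vc{D}_\nu(k)$, with stationary probability vector
$\vc{\varpi}>\vc{0}$. The matrix $\vc{D}_\nu(k)$ contains the rates of the
transitions that bring $k$ customers of class $\nu$. We assume
$\sum_k\vc{D}_\nu(k)\vc{e}\ne\vc{0}$ for all $\nu$, where $\vc{e}$ is the
column vector of ones. Service times are independent, and those of class $\nu$
are distributed as a random variable $S_\nu\in(0,\infty)$. Let
$\overline{M}_\nu(k)\le\infty$ be the mean of the maximum of $k$ independent
copies of $S_\nu$. The service times are {\it light-tailed} if
$\EE[\rme^{\eta S_\nu}]<\infty$ for some $\eta>0$ and all $\nu$.

There is one server at each node of a countably infinite set $\bbV$, and all
batches enter at a node $o$. Whenever an idle server has customers at its node,
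it chooses one of them uniformly at random. That customer stays there until its
service ends, and then leaves the system. Customers whose service has not
started are {\it waiting}. They move independently, jumping from $x$ to
$y\ne x$ at rate $r(x,y)$. Let $P_t=(p_t(x,y))$ be the transition function of
this walk, and put
\[
h(t)=\max_{x\in\bbV}p_t(o,x).
\]
Throughout the paper we assume that, for some $R<\infty$,
\begin{equation}\label{network}
\sum_y r(y,x)\le\sum_y r(x,y)\le R\quad(x\in\bbV),
\qquad \lim_{t\to\infty}h(t)=0 .
\end{equation}

\begin{rem}\label{rem-graph}
By the {\it queue on a graph} we mean the case where $\bbV$ is the vertex set
of an infinite connected graph of bounded degree, and $r(x,y)$ is a positive
constant for adjacent vertices and zero otherwise. Then $h(t)=O(t^{-1/2})$
\cite[Section~14]{Woes00}, so (\ref{network}) holds. The estimates that we
quote from \cite{Woes00} are in discrete time; they pass to $P_t$ by
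uniformization.
\end{rem}

By (\ref{network}), the uniformized jump matrix has column sums at most one.
Also, the walk makes no jump during a time $s$ with probability at least
$\rme^{-Rs}$. Hence
\begin{equation}\label{kernel}
\sum_x p_t(x,y)\le1,\qquad p_{t+s}(x,y)\ge\rme^{-Rs}p_t(x,y).
\end{equation}
The function $h$ is continuous and nonincreasing, and $h(t)\ge\rme^{-Rt}$. For
$k\ge1$, let $\tau(k)$ be the unique solution $t>0$ of $kh(t)=t$. Then $\tau$
is nondecreasing, and
\begin{equation}\label{tau}
\tau(k)\le t\iff kh(t)\le t,\qquad\quad \tau(k)\ge\frac{\log k}{R+1}.
\end{equation}
The last inequality follows from
$\rme^{\tau(k)}\ge\tau(k)\ge k\rme^{-R\tau(k)}$.

The queue regenerates when it is empty with the background chain in a given
state $j\in\bbD$. We call it {\it stable} if the mean recurrence time of this
state is finite for some, and hence every, $j$. The joint queue length process
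started from the empty state then has a unique limiting distribution
\cite[Chapter~VI]{Asmu03}.

We use the following construction. Let the MBMAP be stationary on the whole
time axis. Number the batches arriving in $(-\infty,0]$ backward, with arrival
times $0\ge a_1>a_2>\cdots$, sizes $B_n$ and longest service times $M_n$. Let
$N(u)=\sum_{a_n>-u}B_n$. {\it System $T$} starts empty at time $-T$ and
receives the batches with $a_n>-T$. Let $L_T$ and $U_T$ be its number of
customers and their total remaining service time at time $0$.

Each customer is given a walk that starts from $o$ at its arrival and runs
forever, and it follows this {\it virtual walk} as long as it is waiting. We
write $\PP^*$ and $\EE^*$ for probability and expectation given the whole
MBMAP. In System $T$, let $\calF_t$ be generated by the whole MBMAP, the walks
and the servers' choices up to time $t$, and the full lengths of the services
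started by time $t$. Let $\calG_t$ be generated by $\calF_t$ and the entire
virtual walks of all customers.

A {\it mark} $\xi_n\in[0,\infty)$ is a fixed measurable function of the class,
size and service times of batch $n$. Its rate is
\[
\langle\xi\rangle=\sum_{\nu\in\bbK}\sum_{k=1}^\infty
\EE[\xi\mid\mbox{class $\nu$, size $k$}]\,\vc{\varpi}\vc{D}_\nu(k)\vc{e},
\]
where $\infty\cdot0=0$. The following elementary facts are proved in
Appendix~\ref{app}.

\begin{lem}\label{lem-basic}\mbox{}
\begin{enumerate}
\item[\rm(a)] If $\langle\xi\rangle<\infty$, then w.p.1
$u^{-1}\sum_{a_n>-u}\xi_n\to\langle\xi\rangle$ and
$\max_{a_n>-u}\xi_n=o(u)$ as $u\to\infty$. If $\langle\xi\rangle=\infty$, then
$\limsup_n\xi_n/|a_n|=\infty$ w.p.1.
\item[\rm(b)] There is a constant $C_0$ with the following property. For every
node $y$, time $s$, $\ell\in\bbN$ and Borel set $A$, the number of services
that start at $y$ during $(s,s+\ell]$ and have length in $A$ has conditional
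mean at most $C_0\ell\max_\nu\PP(S_\nu\in A)$ given $\calG_s$.
\item[\rm(c)] If $\{U_T;T\ge0\}$ is tight, then the queue is stable. If
$L_T\to\infty$ in probability, then it is not.
\end{enumerate}
\end{lem}

\section{Stability Condition}\label{sec-main}

In this section we work under a tail assumption which becomes weaker as the
walk spreads more slowly.

\begin{asm}\label{asm}
There is a concave function $\varphi:[0,\infty)\to[0,\infty)$ such that
$\log\{t/h(t)\}=O(\varphi(t))$ as $t\to\infty$, and
$\EE[S_\nu\rme^{\varphi(S_\nu)}]<\infty$ for all $\nu\in\bbK$.
\end{asm}

Our main result reads as follows.

\begin{thm}\label{thm-main}
Under Assumption~\ref{asm}, the queue is stable if and only if
\begin{equation}\label{cond}
\sum_{\nu\in\bbK}\sum_{k=1}^\infty
\{\tau(k)+\overline{M}_\nu(k)\}\,\vc{\varpi}\vc{D}_\nu(k)\vc{e}<\infty,
\end{equation}
that is, $\langle\tau(B)\rangle+\langle M\rangle<\infty$. If (\ref{cond})
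fails, then $L_T\to\infty$ in probability, whether or not
Assumption~\ref{asm} holds.
\end{thm}

\begin{cor}\label{cor-cases}\mbox{}
\begin{enumerate}
\item[\rm(a)] For every network satisfying (\ref{network}) and light-tailed
service times, the queue is stable if and only if
$\langle\tau(B)\rangle<\infty$.
\item[\rm(b)] Consider the queue on a graph whose balls around $o$ grow at most
polynomially. If $\EE[S_\nu^{1+\eta}]<\infty$ for some $\eta>0$ and all $\nu$,
then it is stable if and only if (\ref{cond}) holds.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), take $\varphi(t)=\eta t$ with small $\eta>0$, and recall that
$h(t)\ge\rme^{-Rt}$. Jensen's inequality and (\ref{tau}) give
$\overline{M}_\nu(k)\le\eta^{-1}\log(k\EE[\rme^{\eta S_\nu}])=O(\tau(k))$. For
(b), the walk at time $t$ is within distance $2Rt$ of $o$ with probability at
least $1/2$. So $1/h(t)$ grows at most polynomially, and
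$\varphi(t)=\eta\log(1+t)$ will do.
\end{proof}

A graph is {\it nonamenable} if the number of edges leaving any finite vertex
set $A$ is at least a fixed positive multiple of $|A|$.

\begin{cor}\label{cor-amenable}
Consider the queue on a graph, with fixed light-tailed service times. The
logarithmic moment condition $\langle\log B\rangle<\infty$ is equivalent to
stability for every MBMAP if and only if the graph is nonamenable.
\end{cor}

\begin{proof}
We use the theorem of Kesten~\cite{Kest59} and Dodziuk~\cite{Dodz84} (see
\cite[Section~10]{Woes00}): on a nonamenable graph
$\sup_{x,y}p_t(x,y)\le\rme^{-\lambda t}$ for some $\lambda>0$, whereas on an
amenable graph $t^{-1}\log p_t(o,o)\to0$. In the first case $\tau(k)$ is of
order $\log k$, and Corollary~\ref{cor-cases}(a) applies. In the second case,
\[
\log k=\log\tau(k)-\log h(\tau(k))=o(\tau(k)).
\]
Choose $3\le k_1<k_2<\cdots$ with $\tau(k_i)\ge2^i\log k_i$, and take batch
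Poisson arrivals with $\PP(B=k_i)$ proportional to $2^{-i}/\log k_i$. Then
$\langle\log B\rangle<\infty=\langle\tau(B)\rangle$.
\end{proof}

\begin{rem}\label{rem-examples}
Known estimates of $h$ (see \cite[Sections~10, 14 and 15]{Woes00}) give the
following orders of $\tau$. The first row is read off from the Poisson
distribution.
\begin{center}
\begin{tabular}{lll}
\hline
Network & Decay of $h$ & $\tau(k)$\\ \hline
$\bbN$ searched in order, $r(x,x+1)=R$ & $h(t)\asymp t^{-1/2}$ & $k^{2/3}$\\
$\bbZ^d$ & $h(t)\asymp t^{-d/2}$ & $k^{2/(d+2)}$\\
lamplighter group over $\bbZ$ & $-\log h(t)\asymp t^{1/3}$ & $(\log k)^3$\\
nonamenable graph & $-\log h(t)\asymp t$ & $\log k$\\ \hline
\end{tabular}
\end{center}
By Remark~\ref{rem-graph}, $\langle B^{2/3}\rangle<\infty$ suffices on every
graph when the service times are light-tailed. On $\bbZ^d$ with
$\PP(S_\nu>s)\asymp s^{-\alpha}$ for all $\nu$, where $\alpha>1$, the queue is
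stable if and only if $B$ has a finite moment of order
$\max\{2/(d+2),1/\alpha\}$.
\end{rem}

The next two subsections prove the two halves of Theorem~\ref{thm-main}.

\subsection{Sufficient Condition}

We first reduce the problem to one time scale. For $u>0$ and
$\varepsilon\in(0,1/2)$, let $\calC(u)$ be the event, in System $T$, that
\begin{itemize}
\item at time $-u$, no customer who arrived by $-2u$ is waiting, and none who
arrived by $-4u$ is present;
\item every customer arriving in $(-4u,0]$ has service time at most
$\varepsilon u$; and
\item some customer who arrived in $(-2u,-u]$ is still waiting at time $-u/2$.
\end{itemize}

\begin{lem}\label{lem-scales}
Let $\langle M\rangle<\infty$, $\ell\in\bbN$ and $u_j=2^j\ell$. Suppose that
$\PP^*(\calC(u_j))\le\pi_j$ for all $j\in\bbN$ and $T\ge0$, where the $\pi_j$
are functions of the MBMAP, do not depend on $T$, and satisfy
$\sum_j\pi_j<\infty$ w.p.1. Then the queue is stable.
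\end{lem}

\begin{proof}
Let $\calA_j$ be the event that no customer who arrived by $-2u_j$ is waiting
at time $-u_j$. In System $T$ it holds for all large $j$. Let
\[
\calB_J=\{M_n\le(\varepsilon/4)\max(|a_n|,u_J)\mbox{ for all }n\}.
\]
By Lemma~\ref{lem-basic}(a), $\PP(\calB_J)\to1$ as $J\to\infty$.

Let $j\ge J$, and suppose that $\calB_J$ and all $\calA_i$, $i\ge j$, hold. A
customer who arrived in $(-2u_i,-u_i]$ with $i\ge j+2$ started service by
$-u_i/2$, and its service time is less than $u_i/4$. It therefore left before
$-u_j$. Customers arriving in $(-4u_j,0]$ have service times at most
$\varepsilon u_j$. Thus the first two conditions of $\calC(u_j)$ hold, and
either $\calA_{j-1}$ or $\calC(u_j)$ occurs.

By downward induction on $j$, outside
$\calB_J^c\cup\bigcup_{j>J}\calC(u_j)$ every customer present at time $0$
arrived after $-4u_J$. The exceptional event has probability at most
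\[
\PP(\calB_J^c)+\EE\Big[\min\Big(1,\sum_{j>J}\pi_j\Big)\Big],
\]
which tends to zero uniformly in $T$. The work arriving in $(-4u_J,0]$ is
finite, so $\{U_T\}$ is tight. Lemma~\ref{lem-basic}(c) completes the proof.
\end{proof}

To state the main estimate, fix $\ell\in\bbN$, $s_0>0$ and $b\ge1$, and define
\begin{gather*}
s_n=\max\{\tau(B_n),s_0\},\qquad \delta_n=(R+1)B_nh(s_n),\\
Y(t)=(R+1)\sum_n B_n\,I(a_n\le t<a_n+s_n),
\end{gather*}
where $I(\cdot)$ is the indicator function. We shall follow batch $n$
explicitly up to age $s_n$, and afterwards replace it by a flat layer of height
$\delta_n$. An interval $(t,t+\ell]$ with $t\in\ell\bbZ$ is a {\it slot}. It is
{\it good} if it contains no arrival and $Y(t)\le b$. Put
\[
\rho=\rme^{-(R+1)\ell},\qquad c=\rho^3/96 .
\]

\begin{lem}\label{lem-key}
Let $u$ be a positive multiple of $2\ell$, and let $\Gamma$ be the number of
good slots in $(-u,-u/2]$. If
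\begin{equation}\label{tail}
C_0\sum_{\nu\in\bbK}
\EE[S_\nu\rme^{S_\nu/b};\,\ell<S_\nu\le\varepsilon u]\le\frac12,
\end{equation}
then, for every $T$,
\begin{equation}\label{key}
\PP^*(\calC(u))\le(R+1)N(2u)
\exp\Big\{\frac1b\Big(\sum_{a_n>-2u}\delta_n-c\Gamma\Big)\Big\}.
\end{equation}
\end{lem}

Before proving this lemma, we deduce the sufficiency of (\ref{cond}) from it.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm-main}]
By Assumption~\ref{asm}, we can choose $\ell$ such that
\begin{equation}\label{ell}
C_0\sum_\nu\EE[S_\nu\rme^{\varphi(S_\nu)};S_\nu>\ell]\le1/2 .
\end{equation}
Let $\beta>0$ be the probability that a slot contains no arrival, and put
$\gamma=c\beta/(8\ell)$. We have $\delta_n\le(R+1)\tau(B_n)$, and
$\delta_n\to0$ as $s_0\to\infty$. By (\ref{cond}) and dominated convergence, we
can fix $s_0$ such that $\langle\delta\rangle<\gamma/2$.
Lemma~\ref{lem-basic}(a) gives $s_n=o(|a_n|)$, so $Y(0)<\infty$ w.p.1. Fix
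$b_0\ge1$ with $\PP(Y(0)>b_0)\le\beta/2$.

For $b=b_0$, a slot is good with probability at least $\beta/2$, and a good
slot stays good when $b$ increases. The stationary MBMAP is mixing, and thus
ergodic under the shift by $\ell$. There are $u/(2\ell)$ slots in $(-u,-u/2]$.
Hence, w.p.1, for all large $u=u_j$ and all $b\ge b_0$,
\begin{equation}\label{drift}
\sum_{a_n>-2u}\delta_n-c\Gamma\le-\gamma u .
\end{equation}

Take $C_1>0$ such that $t/h(t)\le\rme^{C_1\varphi(t)}$ for large $t$, and let
\[
b=\frac{\gamma u}{3C_1\varphi(\varepsilon u)} .
\]
Since $\varphi(t)/t$ is nonincreasing, we have for $\varepsilon u\ge1$
\[
b\ge\frac{\gamma}{3C_1\varepsilon\varphi(1)},\qquad
\frac sb\le\frac{3C_1\varepsilon}{\gamma}\varphi(s)
\quad(0<s\le\varepsilon u).
\]
Fix $\varepsilon$ so small that $b\ge b_0$ and $3C_1\varepsilon\le\gamma$. Then
(\ref{ell}) implies (\ref{tail}).

By Lemma~\ref{lem-basic}(a), w.p.1 the interval $(-2u,0]$ contains $O(u)$
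batches, and for large $u$ each of them has $\tau(B_n)\le\varepsilon u$. By
(\ref{tau}), each such $B_n$ is at most
$\varepsilon u/h(\varepsilon u)\le\rme^{C_1\varphi(\varepsilon u)}$. We also
have $\varepsilon u\le\rme^{C_1\varphi(\varepsilon u)}$. So
$N(2u)=O(\rme^{2C_1\varphi(\varepsilon u)})$, and (\ref{key}) and (\ref{drift})
yield
\[
\PP^*(\calC(u))=O(\rme^{-C_1\varphi(\varepsilon u)})=O(1/u),
\]
uniformly in $T$. This is summable along $u=u_j$, and Lemma~\ref{lem-scales}
applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-key}]
All times $s,t$ below belong to $\ell\bbZ$ and are at most $-u/2$. For
$t\ge-u$, let $\calE_t\in\calF_t$ be the event that no customer who arrived by
$-2u$ is waiting at time $-u$, and that every service in progress at some time
in $[-u,t]$ has length at most $\varepsilon u$. For $t<-u$, let $\calE_t$ be
the sure event. These events decrease in $t$, and
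$\calC(u)\subset\calE_{-u/2}$.

Tag a customer who arrives at a time $a\in(-2u,-u]$. A {\it $k$-tuple} is a
sequence of $k$ distinct customers arriving after $-2u$, the first of whom is
the tagged one. For $t\ge-u$, $s\le t$ and $\vc{x}\in\bbV^k$, let
$Z_k^s(t,\vc{x})$ be the number of $k$-tuples whose members have arrived by
time $t$, have not started service by time $s$, and have virtual positions
$x_1,\dots,x_k$ at time $t$. Thus $Z_k^t(t,\vc{x})$ counts tuples waiting at
$\vc{x}$. Define
\[
g_k(t,\vc{x})=\EE^*[Z_k^t(t,\vc{x});\calE_t].
\]

We compare $g_k$ with an explicit function. For real $z\ge0$, put
\[
q_z(x)=(R+1)\int_0^\infty\rme^{-w}p_{z+w}(o,x)\,\rmd w .
\]
It follows from this definition and (\ref{kernel}) that, for $z,w\ge0$,
\begin{equation}\label{q}
p_z(o,x)\le q_z(x)\le(R+1)h(z),\quad \sum_xq_z(x)=R+1,\quad
q_zP_w=q_{z+w}\le\rme^wq_z .
\end{equation}
Let $\Gamma(t)$ be the number of good slots in $(-u,t]$, which is zero for
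$t\le-u$, and let
\[
v_t(x)=\sum_{-2u<a_n\le t<a_n+s_n}B_nq_{t-a_n}(x),\qquad
\Delta(t)=\sum_{a_n>-2u,\ a_n+s_n\le t}\delta_n .
\]
Note that $v_t\le Y(t)$. With $\zeta$ an auxiliary exponential random variable
of mean $b$, define
\[
H_k(t,\vc{x})=\rme^{\{\Delta(t)-c\Gamma(t)\}/b}\,q_{t-a}(x_1)\,
\EE_\zeta\prod_{j=2}^k\{v_t(x_j)+\zeta\}.
\]
We claim that
\begin{equation}\label{claim}
g_k(t,\cdot)\le H_k(t,\cdot)\qquad\mbox{for all $k\in\bbN$ and }
-u\le t\le-u/2 .
\end{equation}
Taking $k=1$ and $t=-u/2$, and summing over $x_1$ and over the choices of the
tagged customer, we obtain (\ref{key}) from (\ref{claim}).

We prove (\ref{claim}) by induction on $t$. Two properties of $\zeta$ are used.
If $f$ is a polynomial of degree at most $k-1$ with nonnegative coefficients,
and $\delta\ge0$, then
\begin{equation}\label{zeta}
\EE_\zeta f(\zeta+\delta)\le\rme^{\delta/b}\,\EE_\zeta f(\zeta),\qquad
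\EE_\zeta[\zeta f(\zeta)]\le kb\,\EE_\zeta f(\zeta).
\end{equation}
The first follows by a change of variable, and the second from
$\EE_\zeta\zeta^m=m!\,b^m$.

\medskip\noindent{\it Step 1: Motion without service.}
Let $t\ge-u$ and $s\le t$. Suppose that $s\le-u$, or that (\ref{claim}) holds
at time $s$. We show that
\begin{equation}\label{free}
\EE^*[Z_k^s(t,\vc{x});\calE_s]\le
\rme^{c\{\Gamma(t)-\Gamma(s)\}/b}H_k(t,\vc{x}).
\end{equation}
If $s\le-u$, we drop the requirement that service has not started. By the
independence of the virtual walks and (\ref{q}), the left side is at most
$q_{t-a}(x_1)\prod_{j\ge2}\{v_t(x_j)+\Delta(t)\}$. Adding $\zeta$ to each
factor in the product and using (\ref{zeta}) gives (\ref{free}). The case
$s=t=-u$ starts the induction.

If $s>-u$, split the tuples according to which members arrive in $(s,t]$. The
other members are waiting at time $s$, and all members move independently given
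$\calF_s$. Apply (\ref{claim}) at time $s$ to the waiting members, and sum over
the splittings. Since $P_{t-s}$ has column sums at most one, the left side of
(\ref{free}) is at most
\[
\rme^{\{\Delta(s)-c\Gamma(s)\}/b}q_{t-a}(x_1)\,\EE_\zeta\prod_{j=2}^k
\Big\{v_sP_{t-s}(x_j)+\sum_{s<a_n\le t}B_nq_{t-a_n}(x_j)+\zeta\Big\}.
\]
A batch with $s<a_n+s_n\le t$ contributes at most $\delta_n$ inside the braces.
So the $j$th factor is at most $v_t(x_j)+\Delta(t)-\Delta(s)+\zeta$, and
(\ref{zeta}) gives (\ref{free}).

Assume from now on that (\ref{claim}) holds up to time $t<-u/2$. If
$(t,t+\ell]$ is not good, then $\Gamma(t+\ell)=\Gamma(t)$, and (\ref{claim}) at
time $t+\ell$ follows from (\ref{free}). We therefore assume that $(t,t+\ell]$
is good.

\medskip\noindent{\it Step 2: Servers held by long services.}
Call a node {\it blocked} if the service in progress there at time $t$ ends
after $t+\ell$. This event belongs to $\calF_t$. We show that, for each $j$,
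\begin{equation}\label{blocked}
g_k^{(j)}(\vc{x}):=\EE^*[Z_k^t(t,\vc{x});\calE_t,\ x_j\mbox{ is blocked}]
\le\tfrac12H_k(t,\vc{x}).
\end{equation}
On $\calE_t$, a blocking service started in $(s,s+\ell]$, where $s=t-m\ell$ for
some $m\in\bbN$, and its length lies in $(m\ell,\varepsilon u]$. Moreover,
\[
Z_k^t(t,\vc{x})I(\calE_t)\le Z_k^s(t,\vc{x})I(\calE_s),
\]
and the right side is $\calG_s$-measurable. Lemma~\ref{lem-basic}(b) and
(\ref{free}) thus give
\[
g_k^{(j)}(\vc{x})\le H_k(t,\vc{x})\sum_{m=1}^\infty\rme^{cm/b}\,C_0\ell
\sum_\nu\PP(m\ell<S_\nu\le\varepsilon u).
\]
Since $\sum_m\ell\,\rme^{cm/b}I(m\ell<S_\nu)\le S_\nu\rme^{S_\nu/b}$,
(\ref{blocked}) follows from (\ref{tail}).

\medskip\noindent{\it Step 3: The chance that a tuple keeps waiting.}
Work on $\calE_t$, and consider a tuple that is waiting at time $t$ and has
virtual position $\vc{x}$ at time $t+\ell$. Let $\chi_j$ be the indicator that
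the virtual walk of its $j$th member makes no jump in the slot. Let $\psi_j$ be
the indicator that $x_j$ is blocked. Let $n_j\ge1$ be the number of customers
waiting at time $t$ whose virtual walks visit $x_j$ during $[t,t+\ell]$. These
quantities are $\calG_t$-measurable.

If $\chi_j(1-\psi_j)=1$, then the server at $x_j$ is busy at time $t$ and
finishes at an $\calF_t$-measurable time in the slot. As the slot has no
arrivals, it then chooses among at most $n_j$ customers. If no member of the
tuple has been taken earlier, these include every member $i$ with $x_i=x_j$ and
$\chi_i=1$. We condition successively on these choices, one for each such node.
Given $\calG_t$, the probability that all members are still waiting at time
$t+\ell$ is then at most
\[
\exp\Big\{-\sum_{j=1}^k\frac{\chi_j(1-\psi_j)}{n_j}\Big\}.
\]
Put $\theta=12kb/\rho^2\ge k$. The sum in the exponent is at least
$w:=\theta^{-1}\sum_j\chi_j(1-\psi_j)I(n_j\le\theta)$. Since $w\in[0,1]$, we
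have $\rme^{-w}\le1-w/2$. Using also $I(n_j>\theta)\le n_j/\theta$, we bound
the probability by
\begin{equation}\label{linear}
1-\frac1{2\theta}\sum_j\chi_j+\frac1{2\theta}\sum_j\chi_j\psi_j
+\frac1{2\theta^2}\sum_jn_j .
\end{equation}

\medskip\noindent{\it Step 4: Closing the bound.}
Write $g_k$ and $H_k$ for their values at time $t$. Let
\[
\Pi(\vc{y},\vc{x})=\prod_ip_\ell(y_i,x_i),
\]
for any number of coordinates, and let $\Pi_j\le\Pi$ be the part of this kernel
in which the $j$th walk makes no jump. A walk started at $y$ visits $x$ within
time $\ell$ with probability at most $\rme^{R\ell}p_\ell(y,x)$, because it may
stay at $x$ after its first visit. At most $k$ of the customers counted in
$n_j$ belong to the tuple. On $\calE_t$, each of the others extends it to a
$(k+1)$-tuple. Summing (\ref{linear}) over tuples, we therefore obtain
\begin{align}
g_k(t+\ell,\vc{x})\le{}&
g_k\Big(\Pi-\frac1{2\theta}\sum_j\Pi_j\Big)(\vc{x})
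+\frac1{2\theta}\sum_jg_k^{(j)}\Pi_j(\vc{x})\nonumber\\
&+\frac1{2\theta^2}\sum_j
\big\{k\,g_k\Pi(\vc{x})+\rme^{R\ell}g_{k+1}\Pi(\vc{x},x_j)\big\}.
\label{step}
\end{align}
The kernel in the first term is nonnegative, since $\theta\ge k$. We may thus
replace $g_k$, $g_{k+1}$ and $g_k^{(j)}$ by $H_k$, $H_{k+1}$ and $H_k/2$.

By (\ref{kernel}) and (\ref{q}), each factor $f=q_{t-a}$ or $f=v_t+\zeta$ of
$H_k$ satisfies $fP_\ell\le\rme^\ell f$. A walk makes no jump in the slot with
probability at least $\rme^{-R\ell}$, and hence
\[
H_k\Pi_j\ge\rho\,H_k\Pi .
\]
Since the slot is good, $(v_t+\zeta)P_\ell\le b+\zeta$. The second inequality
in (\ref{zeta}) then gives
\[
H_{k+1}\Pi(\vc{x},x_j)\le(k+1)b\,H_k\Pi(\vc{x}).
\]
We substitute these bounds into (\ref{step}) and use
$k+\rme^{R\ell}(k+1)b\le3kb/\rho$. The result is
\[
g_k(t+\ell,\cdot)\le
\Big(1-\frac{k\rho}{4\theta}+\frac{3k^2b}{2\rho\theta^2}\Big)H_k\Pi
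=\Big(1-\frac cb\Big)H_k\Pi .
\]
Finally, the computation in Step~1 shows that
$H_k\Pi\le\rme^{c/b}H_k(t+\ell,\cdot)$. Thus (\ref{claim}) holds at time
$t+\ell$, which completes the induction.
\end{proof}

\subsection{Necessary Condition}

Together with Lemma~\ref{lem-basic}(c), the next lemma finishes the proof of
Theorem~\ref{thm-main}. It does not use Assumption~\ref{asm}.

\begin{lem}\label{lem-nec}
If (\ref{cond}) fails, then $L_T\to\infty$ in probability as $T\to\infty$.
\end{lem}

\begin{proof}
If $\langle M\rangle=\infty$, then by Lemma~\ref{lem-basic}(a) infinitely many
batches have $M_n>|a_n|$ w.p.1. Each of them contributes a customer to $L_T$
once $T>|a_n|$, and so $L_T\to\infty$.

Suppose now that $\langle\tau(B)\rangle=\infty$, and fix $C\ge1$. By
Lemma~\ref{lem-basic}(a), w.p.1 there is a batch $n$ whose age $z=|a_n|$
satisfies $z\ge1$ and $\tau(B_n)>Cz$. Take the smallest such $n$. By
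(\ref{tau}),
\[
B_nh(z)\ge B_nh(Cz)>Cz .
\]
Choose a node $x$ with $p_z(o,x)=h(z)$, and let $T>z$. Let $X$ be the number of
customers of this batch whose virtual position at time $0$ is $x$. Let $X'$ be
the number of these who have started service by time $0$. Then $L_T\ge X-X'$.

Under $\PP^*$, $X$ is binomial with mean at least $Cz$. Chebyshev's inequality
gives $\PP^*(X\le Cz/2)\le4/C$.

To estimate $X'$, consider a customer who starts service at node $y$ at a time
$\sigma\in(-m,-m+1]$, $m\in\bbN$. By the strong Markov property and
(\ref{kernel}), its virtual walk is at $x$ at time $0$ with conditional
probability $p_{-\sigma}(y,x)\le\rme^Rp_m(y,x)$. Lemma~\ref{lem-basic}(b) and
(\ref{kernel}) now yield
\[
\EE^*[X']\le\sum_{m=1}^{\lfloor z\rfloor+1}\sum_yC_0\rme^Rp_m(y,x)
\le2C_0\rme^Rz .
\]
Hence $\PP^*(X'\ge Cz/4)\le8C_0\rme^R/C$. Combining the two bounds, we have
\[
\limsup_{T\to\infty}\PP(L_T\le C/4)\le(4+8C_0\rme^R)/C .
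\]
Since $C$ is arbitrary, the lemma follows.
\end{proof}

\section{Extension to arbitrary service times}\label{sec-ext}

Assumption~\ref{asm} is most restrictive when the walk spreads quickly; on a
nonamenable graph it requires light tails. On such networks, however, customers
who have searched for long are unlikely to meet anyone, and this allows us to
drop the assumption.

\begin{thm}\label{thm-fast}
Suppose that $\tau(k^2)\le C_2\tau(k)$ for some constant $C_2$ and all $k\ge1$.
Then, for arbitrary service time distributions, the queue is stable if and only
if (\ref{cond}) holds.
\end{thm}

\begin{rem}
The hypothesis holds for the last two networks in Remark~\ref{rem-examples}. In
particular, the queue on a nonamenable graph is stable if and only if
$\langle\log B\rangle+\langle M\rangle<\infty$. There the search adds exactly
the logarithmic moment condition to the stability condition of the ordinary
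infinite-server queue.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm-fast}]
Necessity follows from Lemma~\ref{lem-nec}. Assume (\ref{cond}), and take
$\ell=1$ and $\varepsilon=1/4$ in Lemma~\ref{lem-scales}.

On $\calC(u)$, a customer of age at least $u/2$ is waiting at time $-u/2$. The
server at its node is serving another customer, who arrived after $-4u$. So the
virtual position of the first customer at time $-u/2$ has been visited by the
virtual walk of the second. The two walks are independent, and by that time the
second has visited at most $1+4Ru$ nodes on average. Therefore
\begin{equation}\label{meet}
\PP^*(\calC(u))\le N(4u)^2(1+4Ru)\,h(u/2).
\end{equation}

Let $k(u)=\max\{u,\max_{a_n>-4u}B_n\}$. Iterating the hypothesis shows that
$\tau(u)$ is bounded by a power of $\log u$ for large $u$. By
Lemma~\ref{lem-basic}(a), we thus have $\tau(k(u))=o(u)$ and
$N(4u)=O(k(u)^2)$ w.p.1. For large $u$, it follows that
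\[
\tau(k(u)^8)\le C_2^3\,\tau(k(u))\le u/2,
\]
and so $h(u/2)\le u\,k(u)^{-8}$ by (\ref{tau}). The right side of (\ref{meet})
is then $O(u^2k(u)^{-4})=O(u^{-2})$, and Lemma~\ref{lem-scales} shows that the
queue is stable.
\end{proof}

\section{Conclusions}\label{sec-concl}

For light-tailed service times, we have determined the stability condition of
an infinite-server queue with random server search on every network satisfying
(\ref{network}). The network enters only through the function $\tau$. Among
infinite connected graphs of bounded degree, the logarithmic moment condition
of \cite{Cong94,YPM16} survives the search exactly on the nonamenable ones.

For heavy-tailed service times, (\ref{cond}) is always necessary, but we have
proved its sufficiency only under Assumption~\ref{asm} or the hypothesis of
Theorem~\ref{thm-fast}. On $\bbZ^d$, this leaves open the service times that
have a finite mean but no finite moment of higher order. Another open case is
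that of walks violating the first inequality in (\ref{network}). Such walks can
gather customers who have already spread out, and both halves of our proof use
the fact that this does not happen.

\appendix

\section{Proof of Lemma~\ref{lem-basic}}\label{app}

(a) Let the {\it type} of a batch consist of its class and the background
states just before and after its arrival. There are finitely many types. By the
ergodic theorem, the number of batches of a given type in $(-u,0]$, divided by
$u$, converges to the finite rate of that type. Given all arrival times and
types, the marks of the batches of one type are i.i.d. Moreover,
$\langle\xi\rangle$ is the sum over types of the rate times the mean mark.

If $\langle\xi\rangle<\infty$, both assertions follow from the strong law of
large numbers for each type. Otherwise, some type of positive rate has marks
with infinite mean. Its $i$th batch has age of order $i$, and the second
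Borel--Cantelli lemma gives $\limsup_n\xi_n/|a_n|=\infty$.

\medskip
(b) Until a customer starts service, the evolution of the system does not
depend on its service time. Hence, for a customer who has not started by time
$s$, the event that it starts at $y$ during $(s,s+\ell]$ is independent of its
service time given $\calG_s$.

Let $\Lambda$ be the conditional mean number of all such starts. Summing over
customers shows that the starts with length in $A$ have conditional mean
between $\Lambda\min_\nu\PP(S_\nu\in A)$ and $\Lambda\max_\nu\PP(S_\nu\in A)$.
Choose $\kappa\in(0,1]$ with $\PP(S_\nu\ge\kappa)\ge1/2$ for all $\nu$. At most
$\ell/\kappa+1$ services of length at least $\kappa$ can start at one server in
the interval. Thus $\Lambda\le4\ell/\kappa$, and we can take $C_0=4/\kappa$.

\medskip
(c) At least one server is busy whenever the system is nonempty. So the system
empties within a time equal to its total remaining work, unless a new batch
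arrives. In any background state, the MBMAP has no transition during a time $w$
with probability at least $\rme^{-\omega w}$, where
$\omega=\max_i|[\vc{D}(0)]_{i,i}|$. Together with the irreducibility of the
background chain, this shows that the empty states communicate. Their mean
recurrence times are therefore all finite or all infinite. By the renewal
reward theorem, $T^{-1}\int_0^T\PP(L_t=0)\,\rmd t$ has a positive limit in the
first case and tends to zero in the second.

If $\{U_T\}$ is tight, choose $w$ with $\PP(U_T\le w)\ge1/2$ for all $T$. Then
$\PP(L_{T+w}=0)\ge\rme^{-\omega w}/2$ for all $T$, and the queue is stable. If
$L_T\to\infty$ in probability, then $\PP(L_T=0)\to0$, and it is not. \qed

\end{document}
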